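# Spatial multi-LRU-All Caching with Almost Coincident Cells: a Harmonic Law for Memory Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-LRU-All policy copies a missed object into every cache that covers the user, and its standard analysis treats neighbouring caches as replicas. This article asks how many distinct objects such caches can keep available. We study finite networks made of sites of $n$ stations. All cells have equal area, those of one site differ only by small disjoint blind spots, and every site has some users of its own. Traffic follows the Independent Reference Model, with $GK$ equally popular objects ($G>1$) and a diffuse tail, and the cache size $K$ tends to infinity.

We prove a sharp threshold at the harmonic number $H_n=1+\frac12+\dots+\frac1n$. If $G>H_n$, then from any initial state every site falls, in bounded time, to about $K$ distinct popular objects. If $G<H_n$, the tail is light enough, and the blind spots have positive area and are served by neighbouring sites, then a suitable initial placement keeps almost all $GK$ objects at every site for a time exponential in $K$. The same network started empty holds at most about $K$ per site for an exponential time. The results concern the exact LRU dynamics, and they include a lattice of twin stations with Boolean coverage, where the threshold is $3/2$.

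## 1. Introduction

Caches at the wireless edge are small compared with the catalogues they serve. Where coverage cells overlap, a user can query several stations, so the network can compensate by storing different objects in neighbouring memories. Giovanidis and Avranas [1, 2] proposed the *spatial multi-LRU* policies to obtain this effect without popularity estimates or central control.

In the variation multi-LRU-All, a missed object is copied into every covering cache. Its analysis in [1] rests on the *Cache Similarity Approximation* (CSA), which takes neighbouring inventories to be equal. The CSA is found there to be exact for two stations that cover the same area, in which case two memories do the work of one.

Two real cells never coincide exactly. This raises the following question. *If $n$ stations, each with room for $K$ objects, have almost the same cell, how large a set of popular objects can multi-LRU-All keep available?* The CSA suggests $K$, whereas a central placement could store $nK$. For the model of Sec. 3 the answer is $H_nK$, where $H_n=\sum_{k=1}^n 1/k$.

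The intuition is as follows. When misses are rare, a popular object is evicted only after an unusually long pause in its requests. A very long pause in one cell is unlikely to be a pause in a slightly different cell, so the $n$ copies have nearly independent exponential lifetimes. The object is fetched again only when its last copy is gone, which takes $H_n$ mean lifetimes. It therefore occupies each cache for a fraction $1/H_n$ of the time, and the space saved keeps misses rare. When misses are frequent, short pauses suffice for eviction. The copies then leave together, no space is saved, and misses remain frequent.

### 1.1 Related Research

For a single LRU cache, the characteristic time was introduced by Fagin [3] and rediscovered by Che et al. [4]. Its accuracy is explained in [3], by Fricker et al. [5], and for stationary traffic by Jiang et al. [6]. The formulas for multi-LRU-All in [1, 2] combine it with the CSA and are supported by simulation.

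The closest later work is by Leonardi and Neglia [7], who model the copies of one object in overlapping cells by an approximating Markov chain. Neglia et al. [8] use this model to show, under the same approximations, that a variant of $q$-LRU is asymptotically optimal. Our Lemma 5 derives a chain of this kind from the exact dynamics. In the rule called *all* in [7], every covering cache processes every request as if it were alone. We follow the definition in [1], where a hit creates no new copy. This detail is what couples the caches.

Rosensweig et al. [9] showed that cache networks can be non-ergodic. The networks considered here have a unique stationary law, and their behaviour is closer to the metastability of loss networks [10, 11].

The proofs borrow three classical ideas. Lemma 1 uses bracketing of monotone functions, from empirical process theory. Lemma 3 uses the "new better than used" comparison of reliability theory [12]. The change of variables in Sec. 4.4 is the usual one for high-gain feedback systems.

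### 1.2 Contributions

For the networks and two-level traffic of Sec. 3, and for large $K$, this work contributes the following.

- It reduces the exact network to one object evolving under time-dependent characteristic times (Sec. 4.1).
- It proves that the caches of a site become similar when misses are frequent (Sec. 4.2).
- It proves that, from any initial state, a site cannot sustain appreciably more than $H_nK$ distinct popular objects (Sec. 4.3).
- It shows that this bound is attained when the tail is light and assumption (A2) below holds (Sec. 4.4). Below the threshold the network then has two exponentially long-lived hit probabilities. For large $n$ these can be arbitrarily close to $0$ and to $1$ (Sec. 5).

## 2. The Caching Policy

Station $i$ has a coverage cell $\mathcal C_i$ and $K$ slots, ordered from most recently used (MRU) to least recently used (LRU). A request is a *hit* if some covering station holds the object, and a *miss* otherwise. The policy multi-LRU-All [1] has two actions.

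- **Update.** On a hit, every covering cache that holds the object moves it to the MRU position. No other cache changes.
- **Insertion.** On a miss, every covering cache inserts the object at the MRU position and evicts its LRU entry.

Thus a copy at station $i$ is refreshed by every request for that object from $\mathcal C_i$. Empty slots are treated as dummy objects, placed at the LRU end and never requested.

## 3. Network Model

### 3.1 Wireless multi-coverage

Users appear in a window $W$ of finite area, in the plane or on a flat torus. The stations are grouped into finitely many *sites* $S$, each with $n\ge2$ stations. All cells $\mathcal C_i\subseteq W$ have the same area, which we take as the unit.

The *core* of $S$ is $\bigcap_{i\in S}\mathcal C_i$, and its *fringe* is the rest of $\bigcup_{i\in S}\mathcal C_i$. Its *private zone* is the part of the core that no other station covers. We always assume:

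**(A1)** For each site $S$, the private zone has area at least $w>0$, the fringe has area at most $\delta\in(0,1]$, and each fringe point is covered by exactly $n-1$ stations of $S$.

So the fringe consists of disjoint blind spots, one per station. To attain the threshold we also need:

**(A2)** The cores cover $W$, and $|\mathcal C_i\setminus\mathcal C_k|>0$ whenever $i\ne k$. If $n\ge3$, each fringe point lies in the cores of at least two sites.

Sec. 5 gives lattice networks that satisfy both assumptions.

### 3.2 Spatial IRM traffic

Requests for different objects form independent homogeneous Poisson processes on $W\times[0,\infty)$. There are $N=\lceil GK\rceil$ *popular* objects, each of intensity $1$. There are also finitely many *tail* objects, each of intensity at most $1/K$, with total intensity $K/\Lambda$. The tail carries at most a fraction $1/(G\Lambda)$ of the traffic, so large $\Lambda$ means a light tail. The network, $G$ and $\Lambda$ stay fixed as $K\to\infty$.

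### 3.3 Main result

Let $D_S(t)$ be the number of distinct popular objects held by site $S$ at time $t$, divided by $K$.

A statement holds *for exponential time* if there is $c>0$ such that, for all large $K$, it holds at all times $t\le e^{cK}$ with probability at least $1-e^{-cK}$. The constant $c$ may depend on everything except $K$ and the initial state.

**Theorem.** *Fix $n\ge2$, $w>0$, $G>1$ and $0<\varepsilon<G-1$. There is $\delta_0>0$, depending only on these four numbers, such that the following holds in every network satisfying (A1) with $\delta\le\delta_0$.*

**(a)** *Let $\Lambda>0$ and start from empty caches. For exponential time, $D_S(t)\le1+\varepsilon$ at every site.*

**(b)** *Let $G>H_n$ and $\Lambda>0$. There is $t_0$, independent of $K$, such that from any initial state, for exponential time, $D_S(t)\le1+\varepsilon$ at every site whenever $t\ge t_0$.*

**(c)** *Let $G<H_n$, assume (A2), and put $\theta=(1-G/H_n)/4$. Let $\Lambda$ be large enough, depending on the network, $G$ and $\varepsilon$. There is an initial state from which, for exponential time, every site holds all but a fraction $e^{-\theta\Lambda/2}$ of the popular objects. If $n\ge3$, the fraction with exactly $k$ copies at a site also stays within $\varepsilon$ of $1/(kH_n)$, for $1\le k\le n$.*

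We call the behaviour in (a) and (b) *cold*, and that in (c) *warm*.

## 4. Che-like Analysis

### 4.1 General reduction to one object

A *frame* is a time interval of fixed length $J$. Within a frame we measure time from its start, unless stated otherwise.

At the start of a frame, give the entries of each cache the *stamps* $-1/K,-2/K,\dots,-1$, from MRU to LRU. Absent objects have stamp $-\infty$. An update or insertion at time $t$ sets the object's stamp at that station to $t$. Let $\sigma_i(t)$ be the smallest stamp in cache $i$. This function is non-decreasing, and

$$\text{station } i \text{ holds an object at time } t\iff\text{its stamp at } i \text{ is at least }\sigma_i(t).\tag{1}$$

The current characteristic time of station $i$ is $T_i(t)=t-\max\{\sigma_i(t),0\}$.

Now freeze the realised functions $\sigma_i$. The *tagged object* takes the initial stamps of a uniformly chosen popular object and receives a new, independent Poisson request process of intensity $1$. Its stamps are set by the rules of Sec. 2, and its presence in a cache is decided by (1). Write $\mathbf P$ for its law and $A(t)$ for its set of holders, and put

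$$Y_S(t,A)=\mathbf P(A(t)\cap S=A),\qquad x_i(t)=\mathbf P(i\in A(t)),\qquad z_S(t)=Y_S(t,\emptyset).$$

The corresponding fractions of the $N$ popular objects in the real network are $\hat Y_S$, $\hat x_i$ and $\hat z_S$.

**Lemma 1.** *Fix $J$ and $\xi\in(0,1)$. There is $c>0$ such that, for large $K$ and any initial state, with probability at least $1-e^{-cK}$ the following hold for all $t\le J$, all sites and all stations.*

*(i) $\|\hat Y_S(t)-Y_S(t)\|_1\le\xi$.*

*(ii) The number of tail objects with non-negative stamp in cache $i$ is within $\xi K$ of $KT_i(t)/\Lambda$.*

The proof is in Appendix A. Call a frame *good* if (i) and (ii) hold. By the Markov property and a union bound, after decreasing $c$, all frames that start at integer times up to $e^{cK}$ are good with probability at least $1-e^{-cK}$. **From now on we work on this event and at times up to $e^{cK}$.** The constants $J$ and $\xi$ are chosen after the others, and $K\ge1/\xi$ is taken large last.

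In a good frame $x_i\le1/G+\xi$. By (ii), $T_i<2\Lambda$. For $t\ge2\Lambda$ all cached stamps are therefore positive, and counting the entries of cache $i$ gives

$$\bigl|G\hat x_i(t)+T_i(t)/\Lambda-1\bigr|\le2\xi.\tag{2}$$

Expected numbers of requests are computed by the Mecke formula. We also use the Harris–FKG inequality: two increasing events of a Poisson process, or two decreasing ones, are non-negatively correlated [13, Ch. 20].

### 4.2 Cache similarity under frequent misses

**Lemma 2.** *Fix $\ell>0$. In the time of the whole process, let $0\le t-v\le\ell$, and suppose that $v\ge4\Lambda$ or that the network started empty. Then*

$$D_S(t)\le1+Gn\Bigl[\exp\Bigl(2-w\int_v^t\hat z_S(u)\,du\Bigr)+3\delta(\ell+1)\Bigr].$$

*If the network started empty and $v=0$, the exponential term can be omitted.*

*Proof.* Take $J\ge4\Lambda+\ell+1$ and $\xi\le\min\{\delta/4,\,1/(w\ell)\}$. Work in a frame that contains $[v,t]$ and either starts at least $4\Lambda$ before $v$ or starts with empty caches. Define

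$$U_i(u)=\mathbf P\bigl(i\in A(u),\ S\not\subseteq A(u)\bigr),\qquad U=\max_{i\in S}U_i .$$

Fix one station of $S$. It holds at most $K$ objects, and each of the other $n-1$ stations adds at most $N(U+\xi)$ popular objects to these. Hence, for large $K$,

$$D_S\le1+Gn(U+\xi).\tag{3}$$

*A delay inequality.* Let $u\ge2\Lambda$, or $u\ge0$ if the frame starts empty. Let $k\in S$ have the largest $\sigma_k(u)$, and put $T(u)=T_k(u)=\min_{i\in S}T_i(u)$. Cache $k$ has no more dummies than any other cache of $S$, and by (ii) it has at most $2\xi K$ more tail objects. So $x_i\le x_k+4\xi$ for $i\in S$. Since $U_i-U_k=x_i-x_k$, we get $U(u)\le U_k(u)+\delta$.

Suppose that at time $u$ station $k$ holds the tagged object and some station of $S$ does not. The stamp $s\in[u-T(u),u]$ at $k$ is the time of the last request in $\mathcal C_k$. The probability that this request came from the fringe is at most $\delta$.

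If it came from the core, it was not a miss, and it did not find the object in all caches of $S$. In either of those cases every station of $S$ would have a stamp at least $s\ge\sigma_k(u)$, and would hold the object at time $u$. So just before $s$ the object was at $k$ but not at all of $S$. This gives

$$U(u)\le2\delta+\int_{u-T(u)}^uU(s)e^{-(u-s)}\,ds .$$

Put $V(u)=\int_0^uU(s)e^{-(u-s)}ds\in[0,1]$, so that $V'=U-V$ almost everywhere. The inequality becomes

$$U(u)-V(u)\le2\delta-e^{-T(u)}V(u-T(u)).$$

In particular $U\le V+2\delta$ and $V'\le2\delta$. For $u\ge v$ the last bound is valid on all of $[u-T(u),u]$, so $V(u-T(u))\ge V(u)-2\delta T(u)$. Since $2Te^{-T}\le1$, we obtain $V'\le3\delta-e^{-T}V$ on $[v,t]$. Therefore

$$U(t)\le V(v)\exp\Bigl(-\int_v^te^{-T(u)}du\Bigr)+\delta(3\ell+2).\tag{4}$$

*Counting misses.* Fix $i\in S$. A private request that finds the site without the object causes an insertion at $i$. The expected number of insertions at $i$ in $(v,t]$ is thus at least $w\int_v^tz_S$.

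After each insertion, and no later than the next one, some request in $\mathcal C_i$ is the first to find the copy gone. If it arrives at time $u$, there was no request in $\mathcal C_i$ during $[u-T_i(u),u)$. Hence

$$w\int_v^tz_S\le1+\int_v^te^{-T_i(u)}du\le1+\int_v^te^{-T(u)}du .$$

Substitute this in (4), and use (3), (i) and $V(0)=0$. ∎

*Proof of Theorem (a).* Put $z_0=1-(1+\varepsilon)/G>0$. Choose $\ell$ with $Gn\,e^{2-wz_0\ell}\le\varepsilon/2$, and then $\delta_0$ with $3Gn\delta_0(\ell+1)\le\varepsilon/2$. Suppose that $t$ is the first time at which $D_S(t)>1+\varepsilon$. Then $\hat z_S\ge z_0$ before $t$, and Lemma 2 with $v=\max\{t-\ell,0\}$ gives a contradiction. ∎

### 4.3 The harmonic upper bound

The characteristic times may differ between stations and vary in time. The next bound holds regardless, and it does not assume that lifetimes are exponential or independent.

**Lemma 3.** *Let $\varepsilon'>0$, and let $\delta$ be small enough in terms of $n,w,G,\varepsilon'$. For every $\Lambda$ there is $t_1$, independent of $K$ and of the initial state, such that $D_S(t)\le H_n+\varepsilon'$ for all sites and all $t\ge t_1$.*

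*Proof.* **Step 1: a potential.** For $f\in[0,1]^n$ let

$$g(f)=1-\prod_k(1-f_k),\qquad\Phi(f)=\int_0^1g(\lambda f)\,\frac{d\lambda}{\lambda}.$$

Then $\Phi\le\Phi(1,\dots,1)=H_n$ and $\sum_kf_k\partial_k\Phi(f)=g(f)$. Since $\partial_kg$ is non-increasing in each variable,

$$\partial_kg(f)\le\partial_k\Phi(f)=\int_0^1\partial_kg(\lambda f)\,d\lambda\le1 .$$

For $p\in[0,1]^n$ with $p\ge f$ coordinatewise, it follows that

$$g(p)\le g(f)+\sum_k(p_k-f_k)\,\partial_kg(f)\le\sum_kp_k\,\partial_k\Phi(f).\tag{5}$$

Apply (5) with $p_i$ replaced by $f_i$, and subtract $f_i\ge f_i\partial_i\Phi(f)$. This gives

$$(1-f_i)\Bigl(1-\prod_{k\ne i}(1-p_k)\Bigr)\le\sum_{k\ne i}p_k\,\partial_k\Phi(f).\tag{6}$$

Finally, Bonferroni's inequality for $g(\lambda f)$ gives

$$\sum_kf_k-\Phi(f)\le\sum_{i<k}f_if_k.\tag{7}$$

**Step 2: the copies present at time $t$.** Let $m(u)$ be the intensity of misses for the tagged object in $\bigcup_{i\in S}\mathcal C_i$, and let $m_i(u)$ be the intensity of its insertions at $i$. By (A1), $m\ge wz_S$ and $m_i+m_k\ge m$ for distinct $i,k\in S$.

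This union of cells has area at most $2$. If it has had no request for a time $2\Lambda$, the site has no copy. So

$$z_S(u)\ge e^{-4\Lambda}\qquad(u\ge2\Lambda).\tag{8}$$

For a constant $r$ chosen below, put $t_1=2\Lambda+re^{4\Lambda}/w$. Work in a frame in which $t\in[t_1,t_1+1]$. By (8) there is $v\le t$ with $\int_v^tm=r$.

Put $\beta=1/G+\xi$, which is at most $1$ for small $\xi$. For $u\le t$ and $i\in S$, let $p_i(u)$ be the probability that a copy stamped $u$ at station $i$ stays there until time $t$. Define

$$f_i(u)=\beta^{-1}\,\mathbf P\bigl(i\text{ holds the object throughout }[u,t]\bigr).$$

A copy held at time $u$ has stamp at most $u$, so its survival probability is at most $p_i(u)$. As $x_i\le\beta$, this gives $f_i\le p_i$. Decomposing by the insertion time of the copy present at $t$ gives

$$f_i'=\beta^{-1}p_im_i.\tag{9}$$

Hence $f_i'\ge f_im_i$, and $f_i(v)\le\exp(-\int_v^tm_i)$. In particular

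$$f_i(v)f_k(v)\le e^{-r}\qquad(i\ne k).\tag{10}$$

**Step 3: the oldest copy.** Define

$$\Psi(u)=\beta^{-1}\,\mathbf P\bigl(\text{some }i\in S\text{ holds the object throughout }[u,t]\bigr).$$

Then $\beta\Psi(t)=1-z_S(t)$ and $\Psi(v)\le\sum_if_i(v)$. Moreover, $\beta(\Psi(t)-\Psi(v))$ is the expected number of misses in $(v,t]$ such that a copy created at $S$ by that miss survives until $t$, while no older copy at $S$ does.

Consider a miss at time $u$, and condition on the past. Survival of a copy is an increasing event in the later requests, so Harris–FKG applies.

- A miss in the core finds no copy at $S$ and creates $n$. It is counted with probability at most $g(p(u))$.
- A miss in the blind spot of $i$ creates copies at the other $n-1$ stations. Let $\tilde p\le p_i(u)$ be the conditional survival probability of the copy at $i$, with $\tilde p=0$ if there is none. The miss is counted with probability at most
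$$(1-\tilde p)\Bigl(1-\prod_{k\ne i}(1-p_k)\Bigr)\le(1-f_i)\Bigl(1-\prod_{k\ne i}(1-p_k)\Bigr)+(p_i-\tilde p).$$

By (5) and (6), apart from the term $p_i-\tilde p$, each bound is at most $\sum p_k\partial_k\Phi(f)$, summed over the stations of $S$ that receive a copy. Integrating and using (9),

$$\Psi(t)-\Psi(v)\le\Phi(f(t))-\Phi(f(v))+\beta^{-1}\mathcal E,$$

where $\mathcal E$ is the expected sum of $p_i-\tilde p$ over the fringe misses in $(v,t]$. With (7) and (10) this yields

$$1-z_S(t)\le\beta\,(H_n+n^2e^{-r})+\mathcal E.\tag{11}$$

**Step 4: the fringe term.** Fix $\ell>0$. Call a copy held by $i$ at time $u$ *fragile* if its stamp is below $\sigma_i(\min\{u+\ell,t\})$. Fringe misses are of three kinds.

*The site has no copy.* The expected number of these misses is at most $\delta\int_v^tz_S\le\delta r/w$.

*The copy at $i$ is not fragile.* If $u+\ell\ge t$, it surely survives. Otherwise, any request in $\mathcal C_i$ during $(u,u+\ell]$ gives it the same stamp that a new copy would have. So $p_i-\tilde p\le e^{-\ell}$, and these misses contribute at most $re^{-\ell}$.

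*The copy at $i$ is fragile.* A fragile copy is evicted by time $\min\{u+\ell,t\}$ with probability at least $e^{-\ell}$. The expected number of evictions at $i$ in $(v,t]$ is at most $1+r$. So the expected time in $[v,t]$ during which $i$ holds a fragile copy is at most $\ell e^\ell(1+r)$. The blind spots have total area at most $\delta$, so the expected number of these misses is at most $\delta\ell e^\ell(1+r)$.

Altogether,

$$\mathcal E\le\delta r/w+re^{-\ell}+\delta\ell e^\ell(1+r).$$

Choose $r$ large, then $\ell$ large, then $\delta$ and $\xi$ small. The lemma follows from (11) and (i). ∎

*Proof of Theorem (b).* Apply Lemma 3 with $\varepsilon'=(G-H_n)/2$. From time $t_1$ on, $\hat z_S\ge z_0:=(G-H_n)/(2G)$ at every site. Choose $\ell$ and decrease $\delta_0$ as in the proof of (a), using this $z_0$. Lemma 2 gives $D_S(t)\le1+\varepsilon$ for $t\ge t_0:=\max\{t_1,4\Lambda\}+\ell$. ∎

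### 4.4 The warm regime

Assume (A2) and $G<H_n$. In this subsection time is measured from the start of the whole process, and $o(\cdot)$ refers to $\Lambda\to\infty$ with the network and $G$ fixed. Put

$$\kappa=\min_{i\ne k}|\mathcal C_i\setminus\mathcal C_k|,\qquad\Delta=\lceil\Lambda^2\rceil,\qquad\tau=3\Lambda/w,\qquad J=4\Delta,\qquad\xi=e^{-2\Lambda}.$$

For $i\in S$, let $Q_i$ be the generator on the non-empty subsets of $S$ with the following transitions, each of rate $1$. The set $\{i\}$ jumps to $S$, and any other set containing $i$ loses $i$. The generator $Q=\sum_{i\in S}Q_i$ is irreducible. Under $Q$ the size of the set cycles through $n,n-1,\dots,1$, and leaves size $k$ at rate $k$. By symmetry the stationary law is

$$\nu(A)=\frac1{H_n\,|A|\binom n{|A|}},\qquad\text{and}\qquad\sum_{A\ni i}\nu(A)=\frac1{H_n}.$$

**Initial state.** At each site, assign the popular objects to non-empty holder sets in proportions $\nu(A)+O(1/N)$, and leave the other slots empty. This fits because $G/H_n=1-4\theta$. Let $t^*$ be the first time at which $G\hat x_i>1-\theta$ for some station.

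An *$L$-silence at $i$* is a time interval of length $L$ with no request for the tagged object in $\mathcal C_i$. We use two estimates.

**(S1)** In an interval of length $d$, the expected number of gaps between requests in $\mathcal C_i$ that contain an $L$-silence is at most $(1+d)e^{-L}$. Such a gap starts at a request or at the left end of the interval.

**(S2)** With probability $1-O(\Delta^2e^{-L-\kappa L'})$, a frame contains no pair formed by an $L$-silence and an $L'$-silence that are at different stations or are disjoint in time. To see this, shorten both by $1$ so that they start at integer times. They then form an empty space-time region of volume at least $(L-1)+\kappa(L'-1)$.

**Lemma 4.** *For large $\Lambda$ and $s\le s'\le\min\{s+2\Delta,t^*\}$, both $\hat z_S(s)$ and $\|\hat Y_S(s')-\hat Y_S(s)\|_1$ are at most $e^{-\theta\Lambda/2}$.*

*Proof.* If $s\ge\Delta$, use the frame starting at $\lfloor s-\Delta\rfloor$. By (2), $T_i\ge\theta\Lambda-1$ on $[s-\tau,s']$. Each eviction of the tagged object in that interval therefore ends a $(\theta\Lambda-1)$-silence. Outside an event of probability $O(\Delta e^{-\theta\Lambda})$ there is no such eviction, and every private zone has a request in $[s-\tau,s]$. Every site then holds the object throughout $[s,s']$. Since the cores cover $W$, there is no miss, and $A(\cdot)$ is constant on $[s,s']$. Now apply (i).

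If $s<\Delta$, use the first frame, in which every site holds the object at time $0$. Station $i$ cannot evict the tagged object until its dummies are gone. From then until $t^*$ it contains at least $\theta K-O(1)$ tail objects, so (ii) again gives $T_i\ge\theta\Lambda-1$. The same argument applies. ∎

Fix a positive multiple $t$ of $\Delta$ with $t+\Delta\le t^*$, and put

$$L_i=\Lambda(1-G\hat x_i(t))\in[\theta\Lambda,\Lambda],\qquad h_i=\Delta e^{-L_i},\qquad h_S=\sum_{i\in S}h_i .$$

Let $h^*$ be the largest $h_i$ in the network, so $h^*=o(1)$. Regard $\hat Y_S$ as a row vector indexed by non-empty sets, and let $\mathbf 1_A$ denote the unit vectors.

**Lemma 5.** *For every site,*

$$\hat Y_S(t+\Delta)-\hat Y_S(t)=\sum_{i\in S}h_i\hat Y_S(t)Q_i+\sum_{i\in S}\phi_i\,(\mathbf 1_S-\mathbf 1_{\{i\}})+o(h_S),\tag{12}$$

*where $0\le\phi_i\le(2n\delta/w)h^*$. If $n\ge3$, then also $\phi_i\le e^{-\kappa\theta\Lambda/2}h^*$. The error term is uniform in $t$ and in the state.*

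*Proof.* Use the frame starting at $t-\Delta$. By (2) and Lemma 4, $|T_i-L_i|<1/\Lambda$ on $[t-\tau,t+\Delta]$. Call an $(L_i-1/\Lambda)$-silence at $i$ *long* if it lies in $[t-2\tau,t+\Delta]$. Every eviction during $[t-\tau,t+\Delta]$ ends a long silence.

Let $E_i'$ be the event that there is a long silence at $i$. Let $E_i\subseteq E_i'$ be the event that some request in $\mathcal C_i$ during $(t,t+\Delta-2\tau]$ is followed by an $(L_i+1/\Lambda)$-silence. Such a silence forces out any copy at $i$.

The number $M$ of these requests has mean $(1+o(1))h_i$. Their silences are disjoint, so $\mathbf E[M(M-1)]\le(\mathbf EM)^2$. Together with (S1), this shows that both $\mathbf P(E_i)$ and $\mathbf P(E_i')$ equal $(1+o(1))h_i$. Note that $E_i$ is independent of $A(t)$.

Discard the following events. Each has probability $o(h_S)$.

1. $E_i'\setminus E_i$ occurs for some $i\in S$.
2. A long silence at a station of $S$ occurs together with another long silence, at a different station of the network or disjoint in time. Here we use (S2).
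3. Some private zone has no request during a subinterval of the frame of length $\tau$. This has probability $O(\Delta e^{-3\Lambda})$.

Outside event 3, a site can lack the object at a time $u\in[t,t+\Delta]$ only if one of its stations evicted it during $[u-\tau,u]$. Two cases remain.

*No $E_i$ with $i\in S$ occurs.* Then $S$ has no eviction and holds the object throughout $[t,t+\Delta]$. Its holder set can change only through a fringe miss, which turns some $\{i\}$ into $S$. Define $\phi_i$ as the probability of being in this case and making that change.

*Exactly one $E_i$ with $i\in S$ occurs.* Then no other station evicts the object, and $i$ can evict it only in the gap that defines $E_i$. So $S$ holds the object at time $t$, and all other sites hold it throughout $[t,t+\Delta]$. By (A2), no fringe user of $S$ misses. Station $i$ loses its copy, if it has one, by time $t+\Delta-\tau$. If that was the last copy at $S$, a miss in the core refills all $n$ stations within a further time $\tau$. This is the transition of $Q_i$.

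These two cases and (i) prove (12). They also show that $z_S(t)=o(h_S)$.

To bound $\phi_i$, take a fringe point of $S$ and a site $S'$ whose core contains it. A request at that point misses only when $S'$ lacks the object. Each private miss of $S'$ in $(t,t+\Delta]$ needs a new eviction at $S'$, except that the first may be due to absence at time $t$. So (S1) gives

$$w\int_t^{t+\Delta}z_{S'}\le z_{S'}(t)+(1+o(1))h_{S'}\le2nh^* .$$

Integrating over the fringe gives $\phi_i\le2n\delta h^*/w$.

If $n\ge3$, a fringe miss needs two sites to lack the object. This requires long silences at two different stations, and (S2) gives $\phi_i=O(\Delta e^{-\kappa\theta\Lambda}h^*)$. ∎

*Proof of Theorem (c).* We show by induction that $t<t^*$ and

$$G\hat x_i(t)\le1-2\theta\quad\text{for all stations}\tag{13}$$

at every multiple $t$ of $\Delta$. By Lemma 4, these two facts at time $t$ imply $t+\Delta<t^*$, so Lemma 5 is available for the next step. Lemma 4 also gives $\hat Y_S(\Delta)=\nu+o(1)$, which starts the induction. Once the induction is complete, Lemma 4 gives the asserted bound on $\hat z_S$ at all times.

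The case $n=2$ is in Appendix B. Let $n\ge3$. We drop the hats and the index $S$, and write $\nabla$ for the increment over one step. Put

$$\bar x=\frac1n\sum_{i\in S}x_i,\qquad d_i=x_i-\bar x,\qquad\bar h=\frac{h_S}n,\qquad Z=Y+\sum_{i\in S}\frac{d_i}{\bar x}\,YQ_i .$$

The total mass of $Y$ is $1-o(1)$, so $\bar x\ge1/(2n)$.

On row vectors modulo multiples of $\nu$, all eigenvalues of $Q$ have negative real part. By Lyapunov's theorem this quotient has a Euclidean norm $|\cdot|_*$ such that, for some $\gamma>0$, every vector $Z$ and all small $h>0$,

$$|Z+hZQ|_*\le(1-\gamma h)|Z|_*.\tag{14}$$

The induction hypothesis is that, at every site,

$$\|d\|_2\le\zeta,\qquad|Z|_*\le C_1\zeta.\tag{15}$$

The constant $C_1$ is fixed below and depends only on $n$. For large $\Lambda$, (15) implies $\|Y-\nu\|_1\le C_2\zeta$, where $C_2$ also depends only on $n$. Fix $\zeta\in(0,1)$, independently of $\Lambda$, with

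$$2GC_2\zeta<\min\{\kappa\theta/2,\ \varepsilon\}.$$

Then (15) implies (13), and with Lemma 4 it implies the claim about numbers of copies. It also gives $h^*\le e^{2GC_2\zeta\Lambda}\bar h$, so that $\phi_i=o(\bar h)$. Equation (12) becomes

$$\nabla Y=\sum_ih_iYQ_i+o(\bar h),\qquad\nabla x_i=\sum_kh_kY(\{k\})-h_ix_i+o(\bar h).\tag{16}$$

*The first bound in (15) is preserved.* Since $\sum_id_i=0$, (16) gives

$$\nabla\|d\|_2^2=-2\sum_id_ih_ix_i+o(\bar h).$$

If $\|d\|_2\le\zeta/2$, the bound survives because the step is $o(1)$. Otherwise the largest $d_i$ is at least $\zeta/(4n)$, and its station has $h_i\ge\bar h$ and $x_i\ge1/(2n)$. Every station with $d_k<0$ has $h_k\le e^{-G\Lambda\zeta/(4n)}h_i=o(\bar h)$. The increment is therefore negative for large $\Lambda$.

*The second bound in (15) is preserved.* Here the implied constants depend only on $n$. By (16),

$$\nabla d_i=-(h_i-\bar h)\,\bar x+O(\zeta\bar h).$$

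The vectors $YQ_i/\bar x$ change by $O(\bar h)$ in one step. Hence

$$\nabla Z=\sum_ih_iYQ_i-\sum_i(h_i-\bar h)YQ_i+O(\zeta\bar h)=\bar h\,ZQ+O(\zeta\bar h).$$

By (14), $|Z+\nabla Z|_*\le(1-\gamma\bar h)|Z|_*+C\zeta\bar h$ for some $C=C(n)$. Taking $C_1=C/\gamma$ closes the induction. ∎

## 5. Examples and Comparison

### 5.1 Hit probabilities

Let $P_{hit}(t)$ be the probability that a new request is a hit, given the inventories at time $t$. Let $p_{\rm priv}$ be the fraction of $W$ that lies in private zones, and let $\overline N_s$ be the mean number of sites that reach a point of $W$. Tail objects contribute $O(1/K)$ to $P_{hit}$. In the cold regime the Theorem gives

$$P_{hit}\le\min\Bigl\{1-p_{\rm priv}\Bigl(1-\frac{1+\varepsilon}G\Bigr),\ \overline N_s\,\frac{1+\varepsilon}G\Bigr\}+O(1/K).$$

In the warm regime every user lies in some core, so

$$P_{hit}\ge1-\frac1{G\Lambda}-e^{-\theta\Lambda/2}.$$

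### 5.2 Two lattice networks

Take a square lattice of unit spacing on a torus of integer side at least $3$, and a coverage radius $R_b\in(1/\sqrt2,1)$. Areas are rescaled afterwards as in Sec. 3.

**Twin stations with Boolean coverage.** Place one station at each lattice point and a second at a small distance $\rho>0$ from it. Each covers a disc of radius $R_b$. The fringe has area $O(\rho)$, the cores cover the torus, and each private zone contains a disc of radius $1-R_b-\rho$. So (A1) and (A2) hold, and the threshold is $H_2=3/2$.

As $R_b\downarrow1/\sqrt2$ and $\rho\to0$, we have $p_{\rm priv}\to2-\pi/2$. With $G=1.49$ and suitable $R_b,\varepsilon,\rho,\Lambda$, the same network under the same traffic misses more than $14\%$ of requests from an empty start, and less than $0.1\%$ from the warm start.

**Co-located stations with blind spots.** Place $n$ stations at each lattice point. Each covers the disc of radius $R_b$ except for a blind spot. Let the blind spots have equal small area, be pairwise disjoint, and lie near the centres of the lattice squares, where four discs overlap. Both assumptions hold, and $\overline N_s<\pi$. Choosing $G$ large, and then $n$ with $H_n>G$, makes the cold and warm hit probabilities arbitrarily close to $0$ and $1$.

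### 5.3 Comparison with single-LRU and the CSA

For large $K$ the network has a unique stationary law. Indeed, private requests for uncached tail objects can flush all caches and then lead from any state to one fixed state. Nevertheless, under the hypotheses of (c), parts (a) and (c) show that the mixing time is exponential in $K$. An isolated LRU cache forgets its initial state as soon as $K$ distinct objects have been requested.

If the cells of each site coincide exactly, (A1) holds for every $\delta>0$. Then (8) and Lemma 2, with $\ell$ large and then $\delta$ small, make every site cold in bounded time for every $G>1$. This agrees with the CSA. The threshold is thus $1$ for identical cells and $H_n$ for cells that are arbitrarily close to identical. The two facts are compatible because $\Lambda$ in (c) is chosen after the network.

## 6. Conclusions

In the model studied here, $n$ caches with almost coincident cells can sustain a popular set up to $H_n$ times the size of one cache, and no larger. A larger set reduces every site to the content of about one cache. An empty start has the same effect, so a single initial placement can change the hit probability for an exponentially long time.

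The results are asymptotic, and the constants have not been optimised. They do not cover the critical case $G=H_n$, Zipf popularity, or Poisson placement of single stations.

## Appendix A. Reduction to one object: proof of Lemma 1

**Part (i).** The realised $\sigma$ depends on all requests, so we prove a bound that is uniform over all families of non-decreasing functions $\sigma_i:[0,J]\to[-1,J]$. Extend these as constants after time $J$.

Fix a mesh $\eta>0$, and write $\langle s\rangle=\lfloor s/\eta\rfloor$. The *pattern* of a pair $(\sigma,t)$ consists of the integers $\langle\sigma_i(j\eta)\rangle$, $\langle\sigma_i(t)\rangle$ and $\langle t\rangle$, for all stations $i$ and all $0\le j\le J/\eta+1$. The number of patterns does not depend on $K$.

Almost surely no request falls on a grid point. A request at time $u$, with $\langle u\rangle=j$, is processed by comparing stamps $s$ with $\sigma_i(u-)$. The pattern decides this comparison unless

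$$\langle\sigma_i(j\eta)\rangle\le\langle s\rangle\le\langle\sigma_i((j+1)\eta)\rangle .$$

By monotonicity, only $O(1/\eta)$ pairs $(\langle s\rangle,j)$ are exceptional in this way. Call a popular object *doubtful* for the pattern if either of the following holds.

- One of its requests forms an exceptional pair with one of its initial stamps or earlier requests.
- One of its requests or initial stamps lies in the grid interval of $t$ or of some $\sigma_i(t)$.

For a given pair of grid intervals, an object has two distinct requests, one in each, with probability $O(\eta^2)$. For $K\ge1/\eta$, a grid interval contains $O(\eta K)$ initial stamps, and an object has a request in a given grid interval with probability $O(\eta)$. So the expected number of doubtful objects is $O(\eta N)$.

For any other object, the holder set at time $t$ is a function of the pattern, its initial stamps and its own requests. By (1), this also holds in the real network.

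For a fixed pattern the objects are independent. Apply Hoeffding's inequality to the number of doubtful objects, and to the number of other objects with each holder set. After a union bound over patterns, all these counts are within $\eta N$ of their means with probability at least $1-e^{-cK}$. On this event, for the realised pattern, both $\hat Y_S(t)$ and $Y_S(t)$ are within $O(\eta)$ of the same vector of mean fractions. Take $\eta$ small in terms of $\xi$.

**Part (ii).** By Chernoff bounds on a fine grid, the number of tail requests in $\mathcal C_i$ during any interval $[s,t]\subseteq[0,J]$ is within $\xi K/2$ of $K(t-s)/\Lambda$, except with exponentially small probability.

The network caches $O(K)$ tail objects, each of intensity at most $1/K$. The number of tail hits in the frame is therefore dominated by a Poisson variable of bounded mean. It is at most $\xi K/2$, except with exponentially small probability.

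Each tail entry of cache $i$ with non-negative stamp corresponds to a different tail request in $\mathcal C_i$ during $[t-T_i(t),t]$. Conversely, by (1), each tail miss in $\mathcal C_i$ during that interval leaves an entry that stays until time $t$. Different such misses thus concern different objects. The number of entries and the number of requests differ by at most the number of tail hits, which proves (ii). ∎

## Appendix B. The warm regime for two-station sites

We complete the induction for (13) when $n=2$. The terms $\phi_i$ need not be negligible here. Put

$$X=\frac{1-2\theta}{G}=\frac13+\frac1{2G}\in\Bigl(\frac23,\frac56\Bigr),$$

and take $\delta_0$ so small that $4\delta_0/w<\min\{1/9,\ 1/G-2/3\}$.

For a site $S=\{1,2\}$, let $b=Y(S)$ be the fraction of popular objects held by both stations. Hats are again omitted. Since $z_S=o(1)$,

$$Y(\{1\})=1-x_2-o(1),\qquad Y(\{2\})=1-x_1-o(1),\qquad b=x_1+x_2-1+o(1).$$

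Equation (12) reads

$$\nabla x_1=-h_1b+h_2Y(\{2\})+\phi_2+o(h_S),$$

$$\nabla b=\sum_{i=1}^2h_i\bigl(Y(\{i\})-b\bigr)+\phi_1+\phi_2+o(h_S).$$

We claim that $x_i\le X$ at every station and $b\ge1/9$ at every site, at all positive multiples of $\Delta$. The first condition is (13). Both hold at time $\Delta$, when $x_i=2/3+o(1)$ and $b=1/3+o(1)$. Assume that they hold at the start of a step.

Then $Y(\{i\})\ge1/6-o(1)$. If $b\le1/8$, it follows that $\nabla b>0$. If $b>1/8$, the step is too small to take $b$ below $1/9$.

Suppose that $x_1$ exceeds $X$ after the step. By Lemma 4, it was at least $X-e^{-\theta\Lambda/2}$ before the step. All stations had $x_k\le X$, so $h_1=(1-o(1))h^*$. There are two cases.

If $x_2\ge2/3$, then $b\ge X-1/3-o(1)$ and $Y(\{2\})\le1-X+o(1)$. Since $4/3-2X=2/3-1/G$,

$$\nabla x_1\le h^*\Bigl(\frac23-\frac1G+\frac{4\delta}w+o(1)\Bigr)<0 .$$

If $x_2<2/3$, then $h_2=o(h^*)$, and

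$$\nabla x_1\le h^*\Bigl(-\frac19+\frac{4\delta}w+o(1)\Bigr)<0 .$$

Both cases contradict the increase of $x_1$. The same argument applies to $x_2$. This proves the claim, and completes the proof of Theorem (c). ∎
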